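# Identifying Independencies in Feedback Systems with Discrete, Linear and Nonlinear Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sound and complete graphical test for conditional independence in uniquely solvable feedback systems in which any given set of variables is discrete and any given set of edges is linear. In particular, if ancestral subsystems have unique solutions, one discrete variable on each cycle suffices for $d$-separation to be valid.

## 1 INTRODUCTION

In an acyclic causal graph, $d$-separation identifies exactly the independencies shared by all models on the graph [Geiger et al., 1990]. The test remains valid for linear feedback systems [Spirtes, 1995, Koster, 1996], but Spirtes showed that a nonlinear loop can defeat it.

Pearl and Dechter (1996) asserted that $d$-separation is valid whenever all variables are finite and the equations have a unique solution. Neal (2000) found a counterexample. Forré and Mooij (2017) repaired the theorem by requiring a unique solution for every ancestral subsystem, still with all variables discrete. For arbitrary variables they introduced $\sigma$-separation, which certifies fewer independencies. Ferradini et al. (2025) gave a complete criterion for finite systems that need not be uniquely solvable, and Dadgostari and Nazemi (2026) gave sufficient conditions for independence in terms of the solved equations. None of these graphical criteria can exploit the fact that *part* of a feedback system is discrete or linear, as when a digital controller regulates a continuous plant.

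This paper determines exactly which independencies follow from such partial information. Our criterion, $h$-separation (for "hybrid"), is sound and complete for every choice of discrete variables and linear edges. It covers both the original uniqueness assumption of Pearl and Dechter and the ancestral one. One consequence is that, in the repaired theorem, "all variables are discrete" can be weakened to either of the following:

- every cycle contains a discrete variable or is linear, the linear part being nonsingular;
- the conditioning variables are discrete.

No densities, continuity or contraction are assumed.

## 2 $d$-SEPARATION VS. $\sigma$-SEPARATION: A REVIEW

### 2.1 GRAPHS AND SEPARATION

Let $G=(V,E)$ be a finite directed graph without self-loops. The *family* of a node $v$ is $fa(v)=\{v\}\cup pa(v)$. A set is *ancestral* if it contains the parents of its members. Cycles are always directed, and a *strong component* is a maximal set of mutually reachable nodes. The letters $X,Y,Z$ denote disjoint sets of nodes, and also the corresponding random variables.

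To *complete* a set of nodes is to join every two of them by an undirected edge. The *moral graph* of an ancestral set $A$ is obtained by completing $fa(v)$ for each $v\in A$.

**Definition 1** *$Z$ $d$-separates $X$ from $Y$ if it meets every path between them in the moral graph of the smallest ancestral set containing $X\cup Y\cup Z$. It $\sigma$-separates them if this remains true after $\bigcup_{v\in S}fa(v)$ is completed for every strong component $S$ in that set.*

These are equivalent to the usual definitions by blocked paths [Lauritzen et al., 1990, Spirtes, 1995, Forré and Mooij, 2017].

### 2.2 CAUSAL THEORIES AND THEIR SOLUTIONS

**Definition 2** *A causal theory $T$ on $G$ gives each node $v$ a standard Borel domain, a disturbance $U_v$ with values in a standard Borel space, and a Borel equation*
$$x_v=f_v(x_{pa(v)},u_v).$$
*The disturbances are mutually independent. An ancestral set is solvable if, for almost every $u$, its equations have exactly one solution.*

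If $V$ is solvable, we write $P_T$ for the distribution of the solution, and $(X\perp Y|Z)_{P_T}$ for conditional independence under it. A theory is *ancestrally solvable* if all its ancestral sets are solvable. It is *simple* if, for almost every $u$, the equations of every subset have exactly one solution for all values of the other variables.

The following is the result that we extend. It is not used in our proofs.

**Theorem 1** [Forré and Mooij, 2017, Bongers et al., 2021] *Let $V$ be solvable.*

(i) *$d$-separation implies conditional independence if $G$ is acyclic; or if all variables are discrete and $T$ is ancestrally solvable; or if all equations are linear with additive disturbances that have densities.*

(ii) *$\sigma$-separation implies conditional independence if every strong component has a unique solution for all values of its inputs.*

## 3 THE MAIN RESULTS

We first record in the graph what is known about the system.

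**Definition 3** (typed graph) *A typed graph $\mathcal G$ consists of $G$, a set $D$ of discrete nodes, a set $\Lambda$ of linear edges with no endpoint in $D$, and a chain of ancestral sets $\emptyset=V_0\subset\dots\subset V_k=V$. The sets $Q_j=V_j\setminus V_{j-1}$ are the stages. A theory on $G$ fits $\mathcal G$ if:*

(i) *every node of $D$ has a finite or countable domain;*

(ii) *every endpoint $v$ of a linear edge has a domain $\mathbb R^{n_v}$ and an equation*
$$x_v=\sum_{w\to v\,\in\,\Lambda}C_{vw}x_w+g_v\big((x_w)_{w\to v\,\in\,E\setminus\Lambda},\,u_v\big),$$
*where the constant matrices $C_{vw}$ form a block matrix $C$ with $I-C$ invertible;*

(iii) *every $V_j$ is solvable.*

Nodes outside $D$ and edges outside $\Lambda$ carry no further restriction. We call such edges *nonlinear*. A cycle is *nonlinear* if it has a nonlinear edge, and *linear* otherwise. Every cycle lies in one stage.

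With one stage, (iii) is the uniqueness assumption of Pearl and Dechter, weakened to hold almost surely. At the other extreme the stages are the strong components, and we call the staging *componentwise*. An ancestrally solvable theory satisfies (iii) for every staging.

A nonlinear cycle can leave a value undetermined, and a nonlinear cycle downstream can then fix that value by rejecting all others. The next definition locates where this can happen, and where the undetermined value can be a real number.

**Definition 4** *Consider directed paths, possibly of length zero, that stay in one stage. A node is*

- *free if such a path leads to it from a nonlinear cycle;*
- *analog if that cycle and path can be chosen disjoint from $D$;*
- *tested if such a path leads from it to a nonlinear cycle.*

*An edge $v\to w$ within a stage, with $w$ tested, is a feedback edge if $v$ is free, and an analog edge if $v$ is analog. An analog component is the node set of a connected component of the graph formed by the analog edges, ignoring directions. Its readers are the heads of its nonlinear analog edges.*

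**Definition 5** ($h$-separation) *A set is closed if it is ancestral and contains the head of every feedback edge whose tail it contains. Let $A$ be the smallest closed set containing $X\cup Y\cup Z$. Form $H$ from the moral graph of $A$ by completing, for each analog component in $A$, the union of the families of its readers. We write $(X\perp_h Y|Z)_{\mathcal G}$ if $Z$ meets every path from $X$ to $Y$ in $H$.*

The test needs only strong components and reachability. It runs in linear time if each completed set is represented by one auxiliary node.

**Theorem 2** *Let $\mathcal G$ be any typed graph.*

(i) *For every theory $T$ that fits $\mathcal G$,*
$$(X\perp_h Y|Z)_{\mathcal G}\Longrightarrow (X\perp Y|Z)_{P_T}.\tag{1}$$

(ii) *There is a single theory that fits $\mathcal G$ and satisfies the converse of (1) for all $X,Y,Z$. In it, the nodes of $D$ have finite domains, and every union of stages has exactly one solution for all values of its inputs and disturbances.*

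With componentwise staging, $h$-separation is $d$-separation when $D=V$ or $\Lambda=E$, and is $\sigma$-separation when $D$ and $\Lambda$ are empty. Theorem 2 therefore contains all cases of Theorem 1. Between these extremes it yields the following.

**Corollary 1** *Let $T$ be ancestrally solvable and satisfy (i) and (ii) of Definition 3. If $Z$ $d$-separates $X$ from $Y$, then $(X\perp Y|Z)_{P_T}$ holds under any one of these conditions:*

(a) *every cycle meets $D$ or is linear;*

(b) *$Z\subseteq D$;*

(c) *under componentwise staging, no analog component with two or more readers meets $Z\setminus D$.*

We also obtain an exact boundary for $d$-separation when each equation may have its own observed input.

**Corollary 2** *Let $\mathcal G$ be staged componentwise. Form $\mathcal G^+$, also staged componentwise, by giving every node a new discrete root as a parent. Then $d$-separation is valid for all theories that fit $\mathcal G^+$ iff no analog component of $\mathcal G$ has two or more readers.*

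Dependent disturbances are handled as by Pearl and Dechter. An *augmented graph* adds dummy roots, each with two children, so that $U_S$ and $U_{S'}$ are independent whenever the disjoint sets $S,S'$ have no common dummy parent. The dummies are constants and form a new first stage.

**Corollary 3** *If the disturbances are dependent, (1) holds for $X,Y,Z\subseteq V$ with $h$-separation read in an augmented graph.*

Finally, simple theories can have more independencies, and the same method identifies them.

**Theorem 3** *Consider the simple theories that satisfy (i) and (ii) of Definition 3. In Definition 5, take $A$ to be the smallest ancestral set containing $X\cup Y\cup Z$. Replace the analog components by the strong components of $G-D$, whose readers are the heads of their internal nonlinear edges. The resulting test is sound for these theories, and one of them has exactly the independencies that it certifies.*

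### 3.1 EXAMPLES

Consider $1\to3\rightleftarrows4\leftarrow2$. Spirtes (1995) showed that the loop $x_3=x_1x_4+u_3$, $x_4=x_2x_3+u_4$ can make $X_1$ and $X_2$ dependent given $\{X_3,X_4\}$, although they are $d$-separated. Now quantize one side. Let $x_1\in\{1,2\}$, $x_2\in\{2,4\}$, and
$$x_3=(x_1x_4+u_3)\bmod 5,\qquad x_4=x_2\lfloor x_3+u_4\rfloor\bmod 5,$$
where $u_3,u_4$ are real, $x_3\in[0,5)$ and $x_4\in\{0,\dots,4\}$. The solution is unique, because $(1-x_1x_2)x_4\equiv x_2\lfloor u_3+u_4\rfloor$ and $x_1x_2\not\equiv1 \pmod 5$. Theorem 1 does not certify $(X_1\perp X_2|X_3,X_4)$, but Corollary 1(a) does.

It is tempting to handle a mixed system by merely collapsing its continuous loops. The next theory shows that this is unsound. Let $X_1,X_2$ be fair bits, let $U_3,U_4$ be uniform on $[-2,2]$ and $[-4,4]$, and let $x_5=(t_1,t_2)$ and $x_6$ lie in $\mathbb R^2$. Put
$$\begin{aligned}
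x_3&=\mathbf 1[\,t_1-(-1)^{x_1}t_2\ne u_3\,], & x_5&=x_6,\\
x_4&=\mathbf 1[\,(-1)^{x_2}t_1+3t_2\ne u_4\,], & x_6&=x_5+(x_3+x_4,\,0).
\end{aligned}$$
The equations on the right force $x_3=x_4=0$, and those on the left then determine $x_5$. So the theory is ancestrally solvable. On $[-1,1]^2$ the density of $X_5$ given $x_1,x_2$ is $(3+(-1)^{x_1+x_2})/32$. Hence $X_1$ and $X_2$ are dependent given the other four variables, although they remain $d$-separated when $\{5,6\}$ is collapsed. Definition 5 detects this, since $3$ and $4$ are readers of one analog component. The example also shows why $I-C$ must be invertible: otherwise the edges $5\rightleftarrows6$ could be declared linear.

## 4 PROOFS OF THE MAIN RESULTS

We use four lemmas. The first three lead to soundness and the fourth to completeness.

The soundness proof has two parties guess the discrete variables and solve for the rest. Cutting cycles by guessing goes back to cutset conditioning [Pearl, 1988] and appears as post-selection in [Ferradini et al., 2025]. That communication preserves conditional independence is a standard fact of communication complexity, and Heymann et al. (2021) use a related two-sided lemma for cyclic systems. The completeness proof builds on the undetermined and rejecting cycles of Neal (2000), and on the Jacobian effect of Spirtes (1995).

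We begin with some immediate consequences of Definition 4. An analog node has an analog parent in its stage, and its children outside $D$ in that stage are analog. Hence every analog tested node lies in an analog component, and each analog component $K$ satisfies the following.

- **(F1)** Every node of $K$ is tested and is the head of an analog edge. The set $K\setminus D$ consists of analog nodes and is a union of strong components of $G-D$.
- **(F2)** Every edge from $K\setminus D$ to a tested node of the same stage is analog, and so ends in $K$.
- **(F3)** A closed set that meets $K$ contains $K$.

**Lemma 4** *Let $S$ contain every linear cycle that it meets. Then the principal submatrix of $I-C$ on the indices in $S$ is invertible. If $S$ also contains no nonlinear cycle, its equations have exactly one solution for all values of $u$ and of the variables outside $S$.*

**Proof:** The matrix $I-C$ is block triangular with respect to the strong components of $(V,\Lambda)$, so its diagonal blocks are invertible. The set $S$ is a union of these components, which gives the first claim. If $S$ contains no nonlinear cycle, each strong component of the graph induced on $S$ is either a single node or a strong component of $(V,\Lambda)$ with no internal nonlinear edge. Solve these in topological order. ∎

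**Lemma 5** *Fix $u$ such that every $V_j$ has exactly one solution, and let $x^*$ be the solution of $V$.*

(a) *If $A$ is closed, $x^*_A$ is the only solution of the equations of $A$.*

(b) *Let $K$ be an analog component, and fix all variables outside $K\setminus D$ at $x^*$. Then $x^*_{K\setminus D}$ is the only solution of the equations of $K$, including those of $K\cap D$.*

**Proof:** Let $W_j$ consist of $V_{j-1}$ and the tested nodes of $Q_j$. This set is ancestral. Lemma 4, applied to the untested nodes of $Q_j$, extends each solution of $W_j$ to a solution of $V_j$. So $x^*$ gives the only solution of $W_j$.

(a) Let $x'$ solve $A$, and suppose inductively that $x'=x^*$ on $A\cap V_{j-1}$. The non-free nodes of $A\cap Q_j$ have all their parents among themselves or in $A\cap V_{j-1}$. By Lemma 4, $x'=x^*$ on them.

Let $F$ be the set of nodes of $A\cap Q_j$ that are both free and tested. Define $x''$ on $W_j$ to be $x'$ on $F$ and $x^*$ elsewhere. On the ancestral set $A\cap W_j$ it equals $x'$, so the equations there hold. A node of $W_j\setminus A$ has no parent in $F$, because $A$ is closed, so its equation holds too. Thus $x''$ solves $W_j$, and $x'=x^*$ on $F$. Lemma 4 then gives $x'=x^*$ on the untested nodes of $A\cap Q_j$.

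(b) Let $K\subseteq Q_j$. By (F1), $K\subseteq W_j$. By (F2), every equation of $W_j$ that mentions a variable of $K\setminus D$ belongs to $K$. A second solution would therefore give a second solution of $W_j$. ∎

**Lemma 6** *Let $\Omega_1$ and $\Omega_2$ be conditionally independent given $\tau$.*

(a) *They remain so given $(\tau,m)$, if $m$ is a measurable function of $(\Omega_1,\tau)$ or of $(\Omega_2,\tau)$.*

(b) *They remain so given $\tau$ under any probability measure with a density $\phi_1(\Omega_1,\tau)\phi_2(\Omega_2,\tau)$, where $\phi_1,\phi_2\geq0$.*

**Proof:** Part (a) is the weak union property. For (b), the conditional expectations $E[\phi_i|\tau]$ are positive and finite almost surely under the new measure. By Bayes' formula, the new conditional expectation of a bounded product $b_1(\Omega_1)b_2(\Omega_2)$ is $\prod_i E[b_i\phi_i|\tau]/E[\phi_i|\tau]$. ∎

**Proof of Theorem 2(i):** Take $A$ and $H$ from Definition 5. Partition $A\setminus Z$ into $L\supseteq X$ and $R\supseteq Y$, with no edge of $H$ between $L$ and $R$.

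*Step 1: two parties.* Put the readers of each analog component in $A$ into one group, and let every other node of $A$ be a group by itself. The union of the families of a group is complete in $H$, so it misses $L$ or $R$. Give the group to a party called Left if this union misses $R$, and to Right otherwise. Then Left owns all of $L$, and its equations mention only $L\cup Z$. The symmetric statement holds for Right.

*Step 2: blocks.* Partition $A$ into an ordered list of *blocks*. Take the stages in order, and within a stage list:

1. the strong components of $G-D$ whose nodes are not analog, in topological order;
2. the analog components;
3. the strong components of $G-D$ whose nodes are analog and untested, in topological order;
4. the remaining discrete nodes, one at a time.

By (F1) and (F3) this is a partition of $A$. The *unknowns* of a block $K$ are the variables of $K\setminus D$. Its equations mention only its unknowns, discrete variables, and unknowns of earlier blocks. For blocks of the first kind, this holds because a non-analog node outside $D$ has no analog parent in its stage. For the second kind, it holds because an analog parent in the same stage belongs to the same component. For the other two it follows from the order.

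In each block $K$ choose one party as the *solver*. For a single node, choose its owner. For an analog component, choose the owner of the readers. Any other block has only linear internal edges, and we choose Left.

Let $J\subseteq K$ be the nodes owned by the other party. Each node of $J$ is the head of a linear edge, and every edge into it from $K\setminus D$ is linear. For an analog component this follows from (F1) and (F2), since $J$ contains no reader.

*Step 3: the protocol.* For each $v\in A\cap D$, draw an independent guess $d_v$ from a distribution $\pi_v$ of full support, and set $x_v=d_v$. Let $\Omega_1$ and $\Omega_2$ collect the disturbances and guesses of the nodes owned by Left and by Right. They are independent.

The parties first announce their guesses on $Z\cap D$, and then process the blocks in order. Before each block, Left knows the guesses and earlier unknowns on $L\cup Z$, and Right knows those on $R\cup Z$.

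Suppose that Left is the solver for $K$; the other case is symmetric. Let $\ell,z,r$ be the unknowns of $K$ that lie in $L,Z,R$. Right's equations in $K$ have the form
$$M_Zz+M_Rr=y,\tag{2}$$
where the matrices are constant and Right can compute $y$.

The matrix $M_R$ is injective. Indeed, the principal submatrix of $I-C$ on $K\setminus D$ is invertible by Lemma 4. Its columns for $r$ vanish outside the rows of $J$, since Left's equations do not mention $R$.

Fix a matrix $N$ whose kernel is the range of $M_R$. Right announces $Ny$. Left then solves its own equations in $K$, together with
$$NM_Zz=Ny,\tag{3}$$
for $(\ell,z)$. If $J$ is empty, (2) and (3) are absent. A value of $z$ satisfies (3) iff (2) holds for some $r$, and this $r$ is unique. So Left's solutions correspond bijectively to the solutions of the block.

If there is exactly one solution, Left announces success and $z$, and Right recovers $r$ from (2). Otherwise Left announces failure, and all later messages are constant. A block with no unknowns succeeds iff its equation holds.

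These operations are universally measurable. The inputs for which a Borel system has a solution in a given Borel set form an analytic set, as do those for which it has two solutions.

Let $\tau$ be the list of all announcements. By Lemma 6(a), $\Omega_1$ and $\Omega_2$ are independent given $\tau$.

*Step 4: removing the guesses.* Let $\mathcal S$ be the event that all blocks succeed. It is determined by $\tau$. Fix $u$ as in Lemma 5. If $\mathcal S$ occurs, the computed values solve $A$, so they equal $x_A^*(u)$ by Lemma 5(a). Conversely, if $d=x^*_{A\cap D}(u)$, then every block in turn succeeds and returns $x^*$, by Lemmas 4 and 5(b).

Thus exactly one guess $d$ succeeds for almost every $u$. Consequently
$$\mathbf 1_{\mathcal S}\prod_{v\in A\cap D}\pi_v(d_v)^{-1}$$
is a probability density, and under it the computed values have the distribution $P_T$ on $A$. This density has the form required in Lemma 6(b), so $\Omega_1$ and $\Omega_2$ are still independent given $\tau$.

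On $\mathcal S$, the list $\tau$ and the value $x_Z$ are measurable functions of each other, because (3) expresses each announcement $Ny$ in terms of $x_Z$. Finally, $x_L$ is a function of $(\Omega_1,\tau)$ and $x_R$ is a function of $(\Omega_2,\tau)$. Hence $(L\perp R|Z)_{P_T}$, which gives (1). ∎

**Lemma 7** *If $(X\perp_hY|Z)_{\mathcal G}$ fails, then $(X\perp Y|Z)_{P_T}$ fails in some theory that fits $\mathcal G$ and has the finiteness and solvability properties stated in Theorem 2(ii).*

**Proof:** Each variable will be a finite tuple of coordinates. Coordinates at discrete nodes range over $\Delta=\{-1,0,1\}$, and all others over $\mathbb R$. A *digital* coordinate is one meant to hold a value in $\Delta$. Whenever a digital value is read across a nonlinear edge or stored at a discrete node, it is *rounded*: values outside $\Delta$ are replaced by $0$. Every device below uses fresh coordinates and fresh independent randomness.

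*Step 1: elementary devices.*

A *copy* along an edge is a coordinate at the head that is set equal to a coordinate at the tail. This is allowed on both kinds of edge, and can be repeated along a directed path.

A *guess* on a nonlinear cycle has one coordinate at each node, copying that of its predecessor. The solutions of a digital guess are the constants in $\Delta$. If the cycle avoids $D$, we may instead use pairs of real coordinates. The solutions of this *planar* guess are the constants in $\mathbb R^2$.

A *veto* enforces a condition on digital coordinates at a tested node. Copy them, within the stage, to the tail of a nonlinear edge $v'\to w'$ of a nonlinear cycle. Put one further coordinate at each node of the cycle. The one at $w'$ is $1$ if the condition fails and its predecessor is $0$, and is $0$ otherwise. The rest copy their predecessors. If the condition holds, the only solution on the cycle is all zeros. If it fails, there is no solution.

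A *backward copy* carries a digital value $m$ from $w$ to $v$, where $v\to w$ is a feedback edge. Place a digital guess on a nonlinear cycle from which $v$ is reachable within its stage. Copy it to $v$ and on to $w$, and veto unless it equals the rounded value of $m$. This device has exactly one solution for every input. When $m\in\Delta$, each of its coordinates equals $m$ or $0$.

By the definition of $A$, copies and backward copies can deliver a digital value from any node of $A$ to some node of $X\cup Y\cup Z$.

*Step 2: a coupler between distinct readers $i,j$ of an analog component $K$.*

Place a planar guess on every nonlinear cycle in $K\setminus D$. Copy each guess once to every other node reachable from its cycle within $K\setminus D$. Each node of $K\setminus D$ then holds at least one guess, because the cycle and path that make it analog consist of analog edges.

Each reader checks that all guesses held at the tails of its incoming nonlinear analog edges are equal. It stores $0$ for a pass and $1$ for a failure, and a veto enforces a pass.

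We claim that these checks force all guesses to be equal. From $v\in K\setminus D$, follow a path within the stage to a nonlinear cycle and then around it, as far as the first nonlinear edge $v'\to w$. The earlier edges are linear, so the walk up to $v'$ avoids $D$, and all its edges, including $v'\to w$, are analog. Thus $v'$ holds all the guesses of $v$, and the reader $w$ compares them. So the guesses at $v$ have a single value $t(v)$.

If $v\to w$ is analog and $w\notin D$, then $w$ holds the guesses of $v$, so $t(v)=t(w)$. If $w\in D$, all its incoming edges are nonlinear, so its check equates $t(v)$ over all analog edges $v\to w$. Since $K$ is connected by analog edges, and none of them leaves a discrete node, the claim follows.

Call the common value $t=(t_1,t_2)$. Add a fair bit $\alpha$ and a variable $\xi$, uniform on $[-2,2]$, to the disturbance of $i$. Add a fair bit $\beta$ and a variable $\eta$, uniform on $[-4,4]$, to that of $j$. Reading $t$ across nonlinear edges, $i$ and $j$ respectively check
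$$t_1-(-1)^\alpha t_2=\xi,\qquad (-1)^\beta t_1+3t_2=\eta,\tag{4}$$
and vetoes enforce both checks.

The determinant of (4) is $3+(-1)^{\alpha+\beta}\neq0$. So the coupler always has exactly one solution, and its coordinates are zeros and copies of $t_1,t_2$. On the square $[-1,1]^2$, the density of $t$ given $\alpha,\beta$ is
$$\frac{3+(-1)^{\alpha+\beta}}{32}.\tag{5}$$

*Step 3: the theory.* Take a path $p_0,\dots,p_n$ in $H$ from $X$ to $Y$ that avoids $Z$. Give each $p_s$ a coordinate equal to a fair bit $a_s$ from its own disturbance. For each edge $p_{s-1}p_s$ create digital coordinates, called *messages*, as follows.

- If both ends lie in $fa(c)$ for some $c\in A$, create the message $a_{s-1}-a_s$ at $c$.
- Otherwise $p_{s-1}\in fa(i)$ and $p_s\in fa(j)$ for distinct readers $i,j$ of an analog component in $A$. Install a coupler. Create the messages $a_{s-1}-\alpha$ and $\mathbf 1[t\notin[-1,1]^2]$ at $i$, and the message $a_s-\beta$ at $j$.

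The differences are additive in their inputs, so they may use linear edges. Deliver every message to $X\cup Y\cup Z$.

The coordinates now fall into an ordered list of units, each reading only itself, earlier units and disturbances. A unit is a single coordinate, a backward copy or a coupler. It lies in one stage and has exactly one solution for every input. Hence every union of stages has exactly one solution for every input. Every cycle of coordinates belongs to a guess or a veto, and so uses a nonlinear edge. Thus $C$ is nilpotent, and the theory fits $\mathcal G$.

*Step 4: dependence.* Let $\mathcal E$ be the event that all messages are zero. It has positive probability. It is the intersection of three events determined by $X$, by $Y$ and by $Z$. By Lemma 6(b), if $(X\perp Y|Z)_{P_T}$ held, it would still hold conditionally on $\mathcal E$.

By (5), conditionally on $\mathcal E$ the values $t$ of the couplers are uniform on their squares and jointly independent of $(a_0,\dots,a_n)$. The bits form a symmetric Markov chain. Successive bits agree with probability $2/3$ across a coupler and with probability $1$ otherwise. If there are $q$ couplers, $a_0$ and $a_n$ have correlation $3^{-q}\neq0$.

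Since the path avoids $Z$, on $\mathcal E$ every coordinate in $Z$ is zero or a copy of a coordinate of some $t$. Conditioning on $Z$ therefore leaves this correlation unchanged. But $a_0$ is a coordinate of $X$ and $a_n$ is a coordinate of $Y$, so the independence fails. ∎

**Proof of Theorem 2(ii):** As in [Geiger and Pearl, 1990], take the independent product of the theories of Lemma 7, one for each of the finitely many triples that are not $h$-separated. Finiteness, linearity and solvability pass to the product. If $(X\perp Y|Z)$ holds in the product, it holds in each factor, because the coordinates of $Z$ in the other factors are independent of that factor. So only $h$-separated triples are independent. ∎

**Proof of Corollary 1:** Under (a) there are no analog nodes, and under (b) the set $Z\setminus D$ is empty. It is therefore enough to treat (c).

With componentwise staging, every feedback edge lies in a strong component, so the closed sets are the ancestral sets. An edge of $H$ that is not in the moral graph comes from an analog component $K$ with at least two readers. The set $K\setminus D$ is connected in the moral graph, since the parents of each discrete node are joined. It meets the family of every reader of $K$, and by (c) it misses $Z$. Each extra edge can thus be replaced by a detour through $K\setminus D$. Hence $d$-separation implies $h$-separation, and (1) applies. ∎

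**Proof of Corollary 2:** The new roots do not change the analog edges. If no component has two readers, $H$ is always the moral graph of Definition 1, and (1) applies. If $i,j$ are distinct readers of one component, their new roots are $d$-separated by $V$ but adjacent in $H$. Theorem 2(ii) makes them dependent given $V$. ∎

**Proof of Corollary 3:** The proof of (1) uses independence of the disturbances only to make $\Omega_1$ and $\Omega_2$ independent. A dummy parent of a node in $A$ lies in $A\setminus Z$. It lies in $L$ if Left owns that child, and in $R$ if Right does. So the two parties have no common dummy parent, and their disturbances are independent. ∎

**Proof of Theorem 3:** For soundness, repeat the proof of Theorem 2(i) with the new components and readers. The blocks are the strong components of $G-D$ in $A$, in topological order, followed by the discrete nodes one at a time. In a block with several nodes, a non-reader has an incoming internal edge and all such edges are linear, so Step 3 is unchanged. Simplicity supplies the uniqueness for $A$ and for the blocks that Step 4 requires.

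For completeness, repeat Lemma 7. Since $A$ consists of ancestors of $X\cup Y\cup Z$, ordinary copies deliver all messages. Replace the coupler as follows. Put $t_1$ at $i$ and $t_2$ at $j$. Within their strong component of $G-D$, copy $t_2$ to the tail of an internal nonlinear edge into $i$, and $t_1$ to the tail of one into $j$. Use the equations
$$t_1=(-1)^\alpha t_2+\xi,\qquad t_2=\big(\eta-(-1)^\beta t_1\big)/3,$$
which are equivalent to (4). Node $i$ computes its indicator message from the copy of $t_2$ and its own disturbance.

The only cycles of coordinates are now these disjoint rings, each with gain $\pm1/3$. Any set of nodes either contains a whole ring or breaks it, and in both cases the solution exists and is unique. So the theory is simple. Step 4 of Lemma 7 and the product construction apply as before. ∎

## 5 CONCLUSION

The repaired Pearl–Dechter theorem needs much less discreteness than it assumes. It is enough to have one discrete variable on each cycle outside a nonsingular linear part, or to condition only on discrete variables. When neither condition holds, or when only the full system is known to have a unique solution, $h$-separation identifies exactly the independencies that remain.

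Completeness is relative to the classes in Definition 3. Our witnesses use vector-valued variables and discontinuous equations, and their domain sizes depend on the graph. Smoothness, scalar variables or fixed alphabets may force further independencies, and we leave those questions open.
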